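# On the Influence of Block-Hiding Miners in Bitcoin-like Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much honest hashing power a block-hiding miner is worth. Her *influence* is the least $\eta$ such that winning each block independently with probability $\eta$ is at least as good as any of her strategies, for every objective that is increasing in the set of heights she owns. In a network without delay, a miner of relative power $q<1/2$ has influence exactly $4q(1-q)$, whatever her ability $\gamma$ to win ties. This follows from a finer bound by a renewal process, whose run law depends on $\gamma$ and is optimal at every length. If she can delay blocks by $\delta\le(\sqrt5-1)/2$ mean block intervals, and $q$ is below the security threshold, her influence is exactly $h(q)/\max_{[0,1]}h$, where $h(u)=u(1-u)e^{-\delta u}$. This formula can fail for large delays.

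## 1. Introduction

In Bitcoin [1], hashing power has a simple meaning as long as blocks spread instantly and everybody follows the protocol. A miner with a fraction $q$ of the power owns each block independently with probability $q$. Anything decided by block ownership, such as the recipient of an unusually valuable block or a vote in a committee of miners [17], then reduces to coin tossing.

A miner who hides blocks destroys this independence. She can prepare a lead before a block she wants, chase a block she has lost, or give up one block to improve her chances for another. Shomer [2] compared block-hiding strategies by their probability of claiming the next block. He proposed that $q$ be replaced by a measure of *influence* that also accounts for the fraction $\gamma$ of the network that follows the miner in a tie. His candidate, $\sqrt{q^2+\gamma^2}$, was suggested by the shape of a phase diagram.

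Much is known about particular objectives. Long-run revenue is studied in [3, 4]. A single race is studied in [5, 6, 7], and with delay in [8, 9]. Chain-quality theorems [10, 11, 12] bound an attacker's share of a long window of consecutive blocks. For general objectives, one can concede every block except those that no attack could remove, known as Nakamoto blocks [13] or Catalan slots [16]. We will see that for $\gamma=1$ this makes a small miner look at least as strong as an honest miner of power $\sqrt q$.

In this paper we define influence by comparison with an honest miner over all increasing objectives, and we compute it. Without delay it is $4q(1-q)$ for $q<1/2$ (Theorem 1). Theorem 2 gives its value for delays of up to $0.618$ mean block intervals, throughout the secure range of $q$.

The constants themselves are familiar as the decay rates of one long private race [6, 9]. What is new, to our knowledge, is that the same constant bounds the joint law of all the blocks a miner owns, under every strategy.

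## 2. Strategies and objectives

The *hider* has relative power $q>0$, and the *standard* miners have $p=1-q$. The genesis block has height $0$ and counts as standard. A strategy may be randomized, may depend on the whole past, and may maintain any number of branches.

### 2.1 The instantaneous network

Here $q<1/2$. Each block is found by the hider with probability $q$, independently of the past. She attaches her blocks anywhere and publishes them, with their ancestors, whenever she likes.

A standard block is published at once and extends a highest public block. In a tie involving a standard block, an independent coin lets the hider choose the parent with probability $\gamma$. Otherwise the standard block is extended. Ties among her own blocks are hers to resolve.

As in the Type 0 strategy of [2], she may reach a tie from behind. Unlike in the Type 0 calculation there, standard miners never stay on a branch that has fallen behind.

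### 2.2 The delayed network

This is the usual bounded-delay model, in the form given in [9]. The hider and the standard miners find blocks according to independent Poisson processes of rates $q$ and $p$. Let $H(t)$ be the greatest height of a standard block found before time $t$, with $H(t)=0$ for $t\le0$. The hider chooses the parent of every block, subject to one rule: a standard block found at time $t$ must have height greater than $H(t-\delta)$.

We assume the security condition $q\delta+q/p<1$ of [13, 14]. Equivalently $q<q_*$, where

$$q_*=\frac{2}{2+\delta+\sqrt{4+\delta^2}}\le\frac12,\qquad \delta q_*^2-(2+\delta)q_*+1=0. \tag{1}$$

Differentiation shows that $q_*$ is also the point where $h(u)=u(1-u)e^{-\delta u}$ attains its maximum on $[0,1]$.

### 2.3 Our goal

In both networks, almost surely, infinitely many standard blocks stay in the main chain forever [13, 14, 15]. We use only that the final chain is an infinite branch containing infinitely many standard blocks. Our upper bounds hold for any such branch.

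The *ledger* is the sequence $X=(X_1,X_2,\dots)$, where $X_n=1$ if the hider owns height $n$ of the final chain and $X_n=0$ otherwise. An *objective* is a nondecreasing function $f:\{0,1\}^{\mathbb N}\to\mathbb R$ of finitely many coordinates. We write $X\preceq Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for every objective.

Let $B^\eta$ be a sequence of independent Bernoulli($\eta$) variables. It is the ledger of a miner of power $\eta$ when there is neither hiding nor delay. Our goal is to compute the **influence**

$$\mathtt I=\min\{\eta:\ X\preceq B^\eta\text{ for every strategy}\}.$$

## 3. Setup

This section proves a comparison that we will apply to both networks.

### 3.1 Renewal ledgers

For a random integer $R\ge0$, let

$$Y^R=1^{R_1}0\,1^{R_2}0\cdots,$$

where the $R_i$ are independent copies of $R$ and $1^k$ denotes a run of $k$ ones.

**Lemma 1.** *Let $\theta\le1$. If $\mathbb P(R=k+1)\le\theta\,\mathbb P(R=k)$ for all $k\ge0$, then $Y^R\preceq B^\theta$.*

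*Proof.* Summing gives $\mathbb P(R\ge k+1)\le\theta\,\mathbb P(R\ge k)$. So, given the preceding symbols, each symbol of $Y^R$ equals $1$ with probability at most $\theta$. Generating both sequences from the same uniform variables makes $Y^R\le B^\theta$ coordinatewise. ∎

### 3.2 Ladders

Let $V$ be a random set of integer pairs $(m,j)$ with $m\ge1$. If $(m,j)\in V$, we say that height $m$ *visits level* $j$. In the applications, the level measures how far the hider's supply of blocks has fallen behind the height.

For $j\ge0$, let $\tau_j\in\{1,2,\dots,\infty\}$ be the first height that visits level $j$. Put $g=g(x)=\mathbb Ex^{\tau_1}$. We make three assumptions.

- **(V1)** Given $(m,j)\in V$ and the visits at heights below $m$, the shifted set $\{(m'-m,j'-j):(m',j')\in V,\ m'>m\}$ has the law of $V$.
- **(V2)** Almost surely $\tau_1<\tau_2<\cdots$, and all of these are finite.
- **(V3)** $\mathbb E[x^{\tau_0};\tau_0<\infty]=F(g(x))$, where $F(s)=\sum_{\ell\ge1}c_\ell s^\ell$, every $c_\ell\ge0$, and $\beta:=F(1)<1$.

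By (V1) and (V2), $\mathbb Ex^{\tau_\ell}=g^\ell$ for $\ell\ge1$. Thus (V3) says that the time needed to return to a level is a mixture of times needed to climb:

$$\mathbb P(\tau_0=k)=\sum_{\ell\ge1}c_\ell\,\mathbb P(\tau_\ell=k),\qquad 1\le k<\infty. \tag{2}$$

By (V1), the visits to level $1$ form a renewal process that starts at $\tau_1$ and has gaps distributed as $\tau_0$. Hence

$$U(x):=\sum_m\mathbb P\big((m,1)\in V\big)x^m=\frac{g}{1-\mathbb E[x^{\tau_0};\tau_0<\infty]}. \tag{3}$$

Let $R+1$ be the **last** height that visits level $1$. Then

$$\mathbb Ex^{R+1}=(1-\beta)U(x)=\frac{(1-\beta)g}{1-F(g)}. \tag{4}$$

An *$\ell$-ladder* is a $0/1$ sequence with infinitely many zeros, at heights $z_1<z_2<\cdots$, such that $z_i$ visits level $\ell+i-1$ for every $i$. We will show that every ledger lies below a $1$-ladder. The next result bounds the best ladder, even if it is chosen with full knowledge of $V$.

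**Proposition 2.** *Assume (V1)–(V3). If $X$ almost surely lies coordinatewise below some $1$-ladder, then $X\preceq Y^R$.*

*Proof.* For an objective $f$, let $M_\ell(f)$ be the maximum of $f$ over all $\ell$-ladders. By (V1) and (V2), almost surely every visit starts a ladder. So $\ell$-ladders exist for all $\ell\ge1$, and $0$-ladders exist exactly when $\tau_0<\infty$. Set $M_0(f)=0$ when $\tau_0=\infty$, and write $\Psi(f)=\mathbb EM_1(f)$. It suffices to prove $\Psi(f)\le\mathbb Ef(Y^R)$.

Turning the first zero of an $\ell$-ladder into a one gives an $(\ell+1)$-ladder. Therefore

$$M_\ell(f)\le M_{\ell+1}(f)\quad\text{whenever an $\ell$-ladder exists.} \tag{5}$$

*Step 1: the first choice.* Define the objectives $f_k(\omega)=f(1^{k-1}0\,\omega)$ and $f^k(\omega)=f(1^k\omega)$. Note that $f_k\le f^k$.

Suppose $\tau_\ell=k$. An $\ell$-ladder either has its first zero at $k$ and continues as a $1$-ladder of the shifted set, or has ones up to $k$ and continues as a $0$-ladder of the shifted set. Accordingly, put

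$$W_f(k)=\begin{cases}\max\{M_1(f_k),\,M_0(f^k)\}&\text{if }\tau_0<\infty,\\ M_1(f_k)&\text{if }\tau_0=\infty,\end{cases}\qquad w_f(k)=\mathbb EW_f(k).$$

By (V1),

$$\mathbb EM_\ell(f)=\sum_{k\ge1}\mathbb P(\tau_\ell=k)\,w_f(k)\qquad(\ell\ge0). \tag{6}$$

*Step 2: a return is at least as good as a fresh start.* Combining (2), (6) and (5), we get for every objective

$$\mathbb EM_0(f)=\sum_{\ell\ge1}c_\ell\,\mathbb EM_\ell(f)\ge\beta\,\Psi(f). \tag{7}$$

*Step 3: removing the choice.* If $\tau_0<\infty$, both terms in the maximum defining $W_f(k)$ are at least $M_0(f_k)$. This holds for the first by (5), and for the second because $f_k\le f^k$. A maximum of two numbers is their sum minus their minimum, so

$$W_f(k)\le M_1(f_k)-M_0(f_k)+M_0(f^k).$$

This also holds if $\tau_0=\infty$. Take expectations, apply (7) to $f_k$, and apply (6) to $f^k$. Since $w_{f^k}(i)=w_f(k+i)$, we obtain

$$w_f(k)\le(1-\beta)\Psi(f_k)+\sum_{i\ge1}\mathbb P(\tau_0=i)\,w_f(k+i).$$

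Substitute this repeatedly into (6) with $\ell=1$. After $N$ substitutions the remainder is at most $\beta^N\max|f|$ in absolute value. In the limit, the weight of $\Psi(f_k)$ is the coefficient of $x^k$ in $(1-\beta)g\sum_{N\ge0}F(g)^N$. By (4),

$$\Psi(f)\le\sum_{k\ge1}\mathbb P(R=k-1)\,\Psi(f_k). \tag{8}$$

*Step 4: induction.* The claim is clear for constant $f$. If $f$ depends on the first $n$ coordinates, every $f_k$ depends only on the first $n-1$. By induction, the right side of (8) is at most $\sum_k\mathbb P(R=k-1)\,\mathbb Ef_k(Y^R)=\mathbb Ef(Y^R)$. ∎

Comparing the two values of one coordinate, as in Step 3, is in the spirit of McDiarmid's clutter percolation theorem [18].

## 4. Influence without delay

### 4.1 From the block-tree to a ladder

We index the randomness by height rather than by time. For $m\ge0$, take independent variables $G_m$ and $C_m$, where $\mathbb P(G_m=k)=pq^k$ for $k\ge0$ and $C_m$ is Bernoulli($\gamma$). When the latest standard block has height $m$, let the hider find $G_m$ blocks before the next standard block. Let that block use the coin $C_m$, where $C_m=1$ gives her the choice in a tie.

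The heights of standard blocks strictly increase. So every pair $(G_m,C_m)$ is independent of the past when it is called, and this construction generates the correct process. If no standard block has height $m$, the pair is never used.

Put

$$S_m=m-(G_0+\dots+G_{m-1}).$$

This walk has positive drift $1-q/p$, and its upward steps have size one. Call $m\ge1$ *open* if $G_{m-1}=0$ or $C_{m-1}=1$, and let

$$V=\{(m,S_m):m\text{ is open}\}.$$

Property (V1) follows from independence. The first passage of $S$ to a positive level is an upward step, hence open, which gives (V2). Appendix A.1 verifies (V3) and shows that

$$1-\beta=\frac{1-2q}{p(p+\gamma q)}, \tag{9}$$

$$\mathbb P(R=0)=\frac{1-2q}{p+\gamma q},\qquad \mathbb P(R=k)=\frac{1-2q}{p+\gamma q}\cdot\frac{1+\gamma}{2}\binom{2k}{k}(pq)^k\quad(k\ge1). \tag{10}$$

**Lemma 3.** *Under every strategy, $X$ lies below a $1$-ladder.*

*Proof.* We start with the usual chain-quality count [10]. Let $a<b$ be the heights of consecutive standard blocks in the final chain. The $b-a-1$ blocks between them were found after the first and before the second. Hence

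$$b-a-1\le G_a+\dots+G_{b-1}, \tag{11}$$

that is, $S_b\le S_a+1$.

Suppose $b$ is not open, so $G_{b-1}\ge1$ and $C_{b-1}=0$. We claim that $G_{b-1}$ can be omitted from (11). This is trivial if $b=a+1$. Otherwise the parent of the standard block at height $b$ belongs to the hider. If the tree had a standard block at height $b-1$, the coin $C_{b-1}=0$ would have made it the parent. So there is none, and $G_{b-1}$ was never used. The claim gives $S_b\le S_a$.

Thus, along the zeros of $X$, the walk rises by at most one at a time, and it rises only at open heights. Let $z_j$ be the first zero of $X$ at which $S\ge j$. It exists because $S_m\to\infty$. Then $z_1<z_2<\cdots$ and $(z_j,j)\in V$. The sequence with zeros exactly at the $z_j$ is the required ladder. ∎

### 4.2 The value of the influence

**Theorem 1.** *Consider the instantaneous network with $0<q<1/2$ and $0\le\gamma\le1$, and let $R$ have the law (10).*

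1. *Under every strategy, $X\preceq Y^R\preceq B^{4pq}$.*
2. *For each $k\ge1$, some strategy owns the first $k$ heights with probability $\mathbb P(R\ge k)$. Hence, if $Y^{R'}$ dominates every strategy, then $\mathbb P(R'\ge k)\ge\mathbb P(R\ge k)$ for all $k$.*
3. *The influence is $\mathtt I=4q(1-q)$.*

*Proof.* (1) Apply Lemma 3 and Proposition 2. The ratios of consecutive probabilities in (10) are $(1+\gamma)pq$ and $\frac{4k+2}{k+1}pq$ for $k\ge1$. All are below $4pq$, so Lemma 1 applies.

(2) The hider mines one branch from the genesis block. From the moment it has height $k$, she keeps all of it public, and she chooses it in ties whenever the coin allows. She succeeds once a standard block lands on it, and she publishes nothing afterwards.

Until she succeeds, the standard blocks have heights $1,2,\dots$, and her branch has height $m-S_m$ when the $m$th of them is found. If $R\ge k$, there is an open $m\ge k+1$ with $S_m=1$. Suppose she has not succeeded before the $m$th standard block. Her branch then has height $m-1\ge k$ and ties with the standard chain.

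If $G_{m-1}=0$, her branch was strictly highest when the previous standard block was found, and she would already have succeeded. So $C_{m-1}=1$, and she succeeds now. Her success probability is therefore at least $\mathbb P(R\ge k)$, and part (1) gives equality.

(3) If $B^\eta$ dominates every strategy, part (2) gives $\eta^k\ge\mathbb P(R=k)$ for all $k$. Taking $k$th roots and letting $k\to\infty$ gives $\eta\ge4pq$. ∎

For $\gamma=1$, $\mathbb P(R\ge k)$ is Rosenfeld's double-spending probability [5]. The theorem says that no strategy beats an imaginary miner who is given an independent, cost-free race of this kind after every standard block in the ledger.

## 5. Influence with delay

**Theorem 2.** *In the delayed network with $0\le\delta\le(\sqrt5-1)/2$ and $0<q<q_*$, the influence is*

$$\mathtt I=\theta:=\frac{h(q)}{h(q_*)}=\frac{q(1-q)e^{-\delta q}}{q_*(1-q_*)e^{-\delta q_*}}.$$

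A common way to handle delay is to give the badly timed standard blocks to the attacker [8]. That loses part of the secure range, so we argue directly.

### 5.1 Two clocks for each height

Call height $m$ *live* at time $t$ if $H(t-\delta)<m\le H(t)$. The live heights form an interval, and each height is live for at most $\delta$ units of time. If no height is live, the network is *quiet at* $m=H(t)$. A standard block found while it is quiet at $m$ has height above $m$, and so ends that quiet period for good.

Give every height $m\ge0$ a *live clock* and a *quiet clock*. These are independent rate-one Poisson processes. Their points are independently marked "hider" with probability $q$ and "standard" otherwise. Exactly one clock runs at any moment:

- If the network is quiet at $m$, the quiet clock of $m$ runs.
- Otherwise, take the live height nearest to the height of the block that the hider is trying to mine. Its live clock runs.

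A block is found whenever the running clock reaches a point. Between blocks, the schedule of clocks is determined by the past and the hider's private randomness. By memorylessness, the unused parts of the clocks are fresh. So each waiting time is exponential with mean one and carries an independent mark, as the model requires.

Let $D_m$ count the hider's points in the first $\delta$ units of live clock $m$. Let $G_m$ count her points before the first standard point of quiet clock $m$. These variables are independent, and they bound the numbers of blocks she receives from the two clocks. Here $D_m$ is Poisson with mean $\lambda=q\delta$, and $\mathbb P(G_m=k)=pq^k$. Put

$$S_m=m-\sum_{i<m}(D_i+G_i),\qquad \phi(s)=\mathbb Es^{D_0+G_0}=\frac{p\,e^{\lambda(s-1)}}{1-qs}.$$

The walk $S$ has positive drift because $q<q_*$.

### 5.2 The upper bound

**Lemma 4.** *Under every strategy, $X$ has zeros at heights $z_1<z_2<\cdots$ satisfying $0\le S_{z_j}-j\le D_{z_j}$.*

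*Proof.* Let $a<b$ be the heights of consecutive standard blocks in the final chain. Consider a block of that chain between them, found at time $t$. Then $H(t)\ge a$, because its standard ancestor already exists. Also $H(t-\delta)<b$, because a standard block of height $b$ is found later.

If this block came from a quiet clock, the index of that clock lies in $[a,b-1]$. Otherwise the live interval meets $[a,b]$. The block's own height lies in $[a,b]$, so the nearest live height does too.

Let $e_b\le D_b$ be the number of blocks in this run that came from live clock $b$, and set $e_0=0$. At most $D_a-e_a$ came from live clock $a$, since $e_a$ of that clock's blocks lie in the previous run. Hence

$$b-a-1\le\sum_{m=a}^{b-1}(D_m+G_m)-e_a+e_b,$$

that is, $S_b-e_b\le S_a-e_a+1$. Moreover $S_b-e_b\ge S_{b+1}-1\to\infty$. Take $z_j$ to be the first zero $b$ of $X$ with $S_b-e_b\ge j$. Equality holds there, which proves the lemma. ∎

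To obtain (V1), we enlarge $D_m$ to a memoryless variable without changing the walk. We have

$$\mathbb Es^{G_m}=\exp\sum_{k\ge1}\frac{q^k}{k}(s^k-1).$$

Since $\lambda\le q$, we may write $G_m=K_m+G'_m$ on an enlarged probability space. The two parts are independent nonnegative compound Poisson variables, with

$$\mathbb Es^{K_m}=\exp\sum_{k\ge2}\frac{\lambda^k}{k}(s^k-1).$$

Then $D'_m=D_m+K_m$ has generating function $(1-\lambda)/(1-\lambda s)$, so $\mathbb P(D'_m\ge i)=\lambda^i$. All the $D'_m$ and $G'_m$ are independent, and $D'_m+G'_m=D_m+G_m$. Define

$$V=\{(m,j):m\ge1,\ 0\le S_m-j\le D'_m\}.$$

Condition on $(m,j)\in V$ and on all variables with index below $m$. The remainder $D'_m-(S_m-j)$ then has the law of $D'_0$, and it plays the role of $D'_0$ in the shifted set. This proves (V1). For $j\ge1$, $\tau_j$ is the first passage time of $S$ to $j$, which proves (V2).

Appendix A.2 verifies (V3) for $\delta\le(\sqrt5-1)/2$. Appendix A.3 shows that the resulting run law satisfies $\mathbb P(R=k+1)\le\theta\,\mathbb P(R=k)$. Lemma 4, Proposition 2 and Lemma 1 now give

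$$X\preceq Y^R\preceq B^\theta.$$

### 5.3 The lower bound

We use the classical private attack. The hider delays all standard blocks fully and mines a secret branch from the genesis block. Left alone, the standard chain reaches heights $1,2,\dots$ at times $T_1,T_2,\dots$. The gaps $T_{m+1}-T_m$ are independent, each equal to $\delta$ plus an exponential time of rate $p$. The numbers $\xi_m$ of blocks she finds in these gaps are independent, with generating function $\phi$.

If $\xi_1+\dots+\xi_k>k$, her branch reaches height $k+1$ first. She publishes it and owns the first $k+1$ heights. So $\mathtt I^{k+1}\ge\mathbb P(\xi_1+\dots+\xi_k>k)$. By Cramér's theorem,

$$\mathtt I\ge\lim_{k\to\infty}\mathbb P(\xi_1+\dots+\xi_k>k)^{1/k}=\min_{1\le s<1/q}\frac{\phi(s)}{s}=\min_{1\le s<1/q}\frac{h(q)}{h(qs)}=\theta .$$

This completes the proof of Theorem 2. ∎

## 6. The $\gamma,q$ phase space

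In the instantaneous network, the curves of equal influence are the lines of constant $q$. The parameter $\gamma$ reappears when the objectives are restricted. Sections 6.1 and 6.2 concern this network and use the notation of Section 4.

### 6.1 Additive rewards

Define $\mathtt I_{\rm add}$ as we defined $\mathtt I$, but using only objectives $\sum_n r_nX_n$ with rewards $r_n\ge0$. It equals the supremum of $\mathbb P(X_n=1)$ over heights and strategies.

**Proposition 5.** *For $q<1/2$,*

$$\mathtt I_{\rm add}=1-\frac{(1-2q)^2}{p^2(p+\gamma q)}.$$

*Proof.* Let $u_n=\mathbb P(n\in\{\tau_1,\tau_2,\dots\})$. With probability $(1-\beta)u_n$, height $n$ is the only visit to some positive level. Lemma 3 then forces $X_n=0$.

In every other case the pre-mining strategy of [7] captures height $n$. The hider mines a secret branch, and restarts on any standard block of height below $n$ that overtakes it. Once her branch reaches height $n$, she acts as in Theorem 1(2).

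Until she succeeds, the restarts occur at the heights $\tau_i<n$ with $i\ge1$. Let $j$ be the number of these heights. After the last restart, her branch has height $m-(S_m-j)$ when the $m$th standard block is found. Unless $n$ is the only visit to level $j+1$, that level is visited at some $m>n$. The argument of Theorem 1(2) then shows that she succeeds.

So the optimal probability is $1-(1-\beta)u_n$. Reversing the steps of the walk gives $u_n=\mathbb P(S_1,\dots,S_n>0)$, which is nonincreasing. Its limit is $1-q/p$, because $u_1+\dots+u_n=\mathbb E\max_{0\le m\le n}S_m\sim(1-q/p)n$. Now use (9). ∎

| $q$ | $\mathtt I_{\rm add}$, $\gamma=0$ | $\mathtt I_{\rm add}$, $\gamma=1$ | $\mathtt I$, no delay | $\mathtt I$, $\delta=1/2$ |
|---|---|---|---|---|
| 0.05 | 0.055 | 0.102 | 0.190 | 0.234 |
| 0.10 | 0.122 | 0.210 | 0.360 | 0.433 |
| 0.20 | 0.297 | 0.438 | 0.640 | 0.732 |
| 0.30 | 0.534 | 0.673 | 0.840 | 0.914 |
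| 0.40 | 0.815 | 0.889 | 0.960 | 0.994 |

### 6.2 The opposite comparison

No single strategy is as good as additional honest power for all objectives. Indeed, suppose that $G_0=\dots=G_{n-1}=0$ and that level $n$ is never visited after height $n$. Every $1$-ladder then starts with $n$ zeros. So, under every strategy,

$$\mathbb P(X_1=\dots=X_n=0)\ge(1-\beta)p^n.$$

Testing with $f(X)=\max(X_1,\dots,X_n)$ and letting $n\to\infty$ shows that $B^\eta\preceq X$ forces $\eta\le q$. In particular, a hider cannot exactly reproduce the ledger law of a larger honest miner.

### 6.3 Comments

- **Committees.** Fix any $k$ heights in advance, consecutive or not. Under the hypotheses of Theorem 1 or 2, the hider owns all of them with probability at most $\mathtt I^k$. Any weighted or multi-level monotone vote among their owners is at least as safe as when each seat is corrupted independently with probability $\mathtt I$.

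- **Particular objectives.** Influence is a worst case over objectives, and a particular one may admit a better bound. For the long-run share of blocks without delay, the known bound $q/p$ [4] is smaller than $4pq$.

- **Why secure blocks do not suffice.** Take $\gamma=1$ and no delay. Call a standard block *secure* if, given the order in which blocks are found, it survives whatever the hider does. If she finds a block between the $(2i-1)$th and $2i$th standard blocks, neither is secure, since her block could win a tie against either one. So the first $2k$ standard blocks are all insecure with probability at least $q^k$. Conceding the insecure blocks therefore cannot give a constant below $\sqrt q$, whereas the truth is below $4q$. Her block threatens two heights but can take only one, and ladders keep track of this.

- **Some restriction on the delay is necessary.** Take $\delta=100$. The hider delays all standard blocks fully and mines on the first of them. Suppose she finds a block in $(T_1,T_3+0.9\delta)$, an interval of length at least $2.9\delta$. Suppose also that a standard block is found in $(T_3+0.9\delta,T_3+\delta)$. She may attach it to her block and put all later blocks above it, so that $X_2=1$. Hence $\liminf_{q\to0}\mathtt I/q\ge290(1-e^{-10})>289$. But $\theta/q\le1/h(0.01)<275$.

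## 7. Summary and conclusions

We gave the notion of influence proposed in [2] an operational definition and computed it. Without delay, a hider of power $q<1/2$ never does better than an honest miner of power $4q(1-q)$ on any increasing objective, and no smaller power has this property. Winning ties raises her chance of taking a given block, but leaves her influence unchanged. With delay $\delta\le(\sqrt5-1)/2$, her influence is $h(q)/h(q_*)$, which tends to one as $q$ approaches the security threshold.

We have not determined the influence for larger delays. The formula fails at $\delta=100$ for small $q$, and we do not know where it first fails.

## Appendix A. Calculation details

Throughout, $v=qg(x)$.

### A.1 The run law without delay

For $k\ge1$, the negative binomial law gives

$$\mathbb P(S_{k+1}=1)=p\binom{2k}{k}(pq)^k,\qquad \mathbb P(S_{k+1}=1,\ G_k=0)=p\binom{2k-1}{k}(pq)^k.$$

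The second probability is half the first. Hence

$$\mathbb P\big((k+1,1)\in V\big)=p\,\frac{1+\gamma}{2}\binom{2k}{k}(pq)^k,\qquad \mathbb P\big((1,1)\in V\big)=p. \tag{12}$$

Conditioning on the first step gives $g=px/(1-qg)$. So $px=g(1-v)$ and $\sqrt{1-4pqx}=1-2v$. Summing (12),

$$U=px\left(\frac{1-\gamma}{2}+\frac{1+\gamma}{2(1-2v)}\right)=g\,\frac{(1-v)\big(1-(1-\gamma)v\big)}{1-2v}.$$

By (3),

$$F(g)=1-\frac gU=\frac{\gamma v+(1-\gamma)v^2}{(1-v)\big(1-(1-\gamma)v\big)}.$$

This is a power series in $g$ with nonnegative coefficients and no constant term. Setting $v=q$ gives (9), so $\beta<1$ and (V3) holds. Equations (4), (9) and (12) give (10).

### A.2 Property (V3) with delay

We use the hitting time theorem [19]. For a random walk from $0$ with integer steps at most $1$, the first passage time to $j\ge1$ equals $m$ with probability $\frac jm\mathbb P(S_m=j)$. Together with $g=x\phi(g)$, this gives

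$$\sum_m\mathbb P(S_m=j)x^m=xg'g^{j-1}=\frac{g^j}{1-g\phi'(g)/\phi(g)}=\frac{g^j}{1-\delta v-\frac{v}{1-v}}.$$

Since $D'_m$ is independent of $S_m$, we have $\mathbb P((m,1)\in V)=\sum_{i\ge0}\lambda^i\,\mathbb P(S_m=1+i)$. Using $\lambda g=\delta v$ and (3),

$$1-F(g)=\frac gU=(1-\delta v)\left(1-\delta v-\frac{v}{1-v}\right). \tag{13}$$

Expanding,

$$F(g)=(1+2\delta)v+(1-\delta-\delta^2)v^2+(1-\delta)\sum_{k\ge3}v^k.$$

The coefficients are nonnegative when $\delta\le(\sqrt5-1)/2$. At $v=q$, the security condition makes (13) positive, so $\beta<1$.

### A.3 The ratio bound with delay

We must show that all nonconstant coefficients of $(1-\theta x)\,\mathbb Ex^R$ are nonpositive. By (4) and $g=x\phi(g)$,

$$(1-\theta x)\,\mathbb Ex^R=(1-\beta)\frac{\phi(g)-\theta g}{1-F(g)}.$$

The numerator is

$$\phi(g)-\theta g=pe^{-\lambda}\frac{N(v)}{1-v},\qquad N(v)=e^{\delta v}-\frac{v(1-v)}{h(q_*)}.$$

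By (1) and (13), the denominator is

$$1-F(g)=\frac{(1-\delta v)(1-v/q_*)(1-\delta q_*v)}{1-v}.$$

The entire function $N(v)=e^{\delta v}\big(1-h(v)/h(q_*)\big)=\sum_nN_nv^n$ vanishes at $q_*$ together with its derivative. Dividing twice by $v-q_*$ gives $N(v)=(v-q_*)^2\psi(v)$, where $\psi$ has coefficients

$$\psi_n=\sum_{j\ge0}(j+1)\,q_*^j\,N_{n+2+j}.$$

We have $N_2=\delta^2/2+1/h(q_*)$ and $N_n=\delta^n/n!$ for $n\ge3$. So $0\le N_{n+1}\le\frac\delta3N_n$ for $n\ge2$, and therefore $0\le\psi_{n+1}\le\frac\delta3\psi_n$ for $n\ge0$. Up to a positive constant factor,

$$(1-\theta x)\,\mathbb Ex^R=(1-v/q_*)A(v),\qquad A(v)=\frac{\psi(v)}{(1-\delta v)(1-\delta q_*v)}.$$

Say that a series $a$ with nonnegative coefficients has *ratio at most* $\rho$ if $a_{n+1}\le\rho a_n$ for all $n$. If $a$ and $b$ have ratios at most $\rho$ and $\sigma$, their product has ratio at most $\rho+\sigma$, because

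$$(ab)_{n+1}=\sum_{i=0}^na_{i+1}b_{n-i}+a_0b_{n+1}\le(\rho+\sigma)(ab)_n.$$

Hence $A$ has ratio at most $\delta/3+\delta+\delta q_*<2\le1/q_*$. It follows that all nonconstant coefficients of $(1-v/q_*)A(v)$ are nonpositive. Substituting $v=qg(x)$, a series with nonnegative coefficients and no constant term, preserves this property. ∎
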